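# The Distortion Cost of Triplet Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded-distortion metric learning asks for a Hilbert metric that satisfies triplet constraints and stays close to the input metric. For an $n$-point input, Bourgain's theorem achieves distortion $O(\log n)$, and a perturbed simplex reproduces all of its distance comparisons. This paper studies the cost of doing both, when only the comparisons that hold with a multiplicative margin $\alpha$ must be kept. We find a threshold at $\alpha=\Theta(\log n/\log\log n)$. Below it the worst-case distortion is $\exp(n^{\Omega(1)})$, and for every fixed margin it is $2^{\Theta(n)}$. Between the threshold and $\log n$ it is $\alpha\,n^{\Theta(1/\alpha)}$, which is polylogarithmic and is attained by an explicit deterministic embedding. As a consequence, there are labeled Euclidean datasets with triplet constraints that a general metric meets at constant distortion, while every Mahalanobis metric meeting them has exponential condition number.

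## 1 Introduction

Nearest neighbor methods see a metric through comparisons of the form "$x$ is closer to $y$ than to $z$". Liao, Shi, Ma, Zhu and Jia [1] proposed to enforce such triplets while bounding the distortion of the learned metric. They define distortion for arbitrary metric spaces, develop the Mahalanobis case under the name *t*-BDML, and leave non-Mahalanobis metrics for future work.

Outside the Mahalanobis case, a feasibility question comes first. Suppose the input is an arbitrary finite metric, such as a graph distance, and suppose it already satisfies every triplet with a comfortable margin. *How large a distortion budget does a Hilbert metric need in order to keep these triplets?*

One might expect the $O(\log n)$ of Bourgain's theorem [2] to suffice. We show that the budget is exponential in $n$, even if we only keep triplets in which $z$ is a thousand times farther from $x$ than $y$ is. We also show that the budget collapses well before the margin reaches $\log n$, where Bourgain's theorem takes over. Table 1 gives the worst-case distortion $D_\alpha(n)$ at margin $\alpha$.

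| Margin | Lower bound | Upper bound |
|---|---|---|
| fixed $\alpha\ge1$ | $2^{\Omega(n)}$ | $2^{n-2}$ |
| $\alpha=\theta\frac{\ln n}{\ln\ln n}$, fixed $0<\theta<\frac12$ | $\exp(n^{1-2\theta-o(1)})$ | $\exp(n^{1-c\theta+o(1)})$ |
| $C\frac{\ln n}{\ln\ln n}\le\alpha\le\ln n$ | $c\,\alpha\,n^{c/\alpha}$ | $C\alpha\,n^{C/\alpha}$ |
| $\alpha\ge\ln n$ | $c\ln n$ | $C\ln n$ |

*Table 1: Bounds on $D_\alpha(n)$ for large $n$, from Proposition 1 and Theorems 1–4.*

The embedding places each point on a cone at every scale, at a height damped by the volume growth around the point. The main lower bound stacks expanders whose lengths grow slightly faster than any triplet-preserving image can grow.

## 2 Related Work

Work on Euclidean representations of finite metrics can be grouped by what is preserved. For lengths, the worst-case distortion is $\Theta(\log n)$ [2, 3]. For order alone, every finite metric has an exact representation, and research has concentrated on its dimension [5, 7, 8]. Alon et al. [6] introduced the multiplicative margin under the name *relaxation*. Chatziafratis and Indyk [7] proved that triplets in $\mathbb R^k$ can require relaxation $\Omega(\log n/(\log k+\log\log n))$. Their counting argument needs a dimension restriction, which we do not impose. In analysis, the margin condition is weak quasisymmetry of the inverse map [9]. In metric learning, triplets are used in [4] and combined with distortion in [1].

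For the joint problem, these results give $O(\log n)$ when $\alpha\ge C\log n$. For smaller margins they give the lower bound $\Omega(\log n)$ and an upper bound depending on the aspect ratio. We know of no earlier study of this trade-off.

Several of our tools are borrowed. Summing over scales goes back to Assouad [10], and normalized bump functions are standard in coarse embeddings [13]. Telescoping the local volume growth comes from [11, 12]. Truncation by a Gaussian kernel comes from [14, 15]. Expander lower bounds originate in [3]. Bilu and Linial [5, Theorem 3] bound the gap between edges and non-edges spectrally at a single scale, and our layered construction iterates an inequality of that kind.

## 3 Triplet-Faithful Embeddings

Throughout, $(\mathcal X,d)$ is a metric space with $n\ge2$ points, $B(x,r)$ is a closed ball, and $\|\cdot\|$ is a Hilbert norm. The letters $c,C$ denote positive absolute constants that may change from line to line. All proofs are in the appendix.

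### 3.1 Distortion and Margin

**Definition 1.** The *distortion* of $f:\mathcal X\to\ell_2$ is the least $D$ such that, after rescaling $f$, we have $d(x,y)/D\le\|f(x)-f(y)\|\le d(x,y)$ for all $x,y$.

**Definition 2.** For $\alpha\ge1$, let $\mathcal T_\alpha=\{(x,y,z): d(x,z)>\alpha\,d(x,y)\}$. The map $f$ is *$\alpha$-faithful* if
$$\|f(x)-f(y)\|<\|f(x)-f(z)\|\qquad\text{for all }(x,y,z)\in\mathcal T_\alpha .$$
We write $D_\alpha(\mathcal X)$ for the infimum of the distortions of such maps, and $D_\alpha(n)$ for its supremum over spaces with at most $n$ points.

Clearly $D_\alpha(n)$ is nonincreasing in $\alpha$.

### 3.2 Relation to Triplet-Constrained BDML

Let $X_{ij}=(e_i-e_j)(e_i-e_j)^\top$, and let $\bullet$ be the Frobenius inner product. Passing to Gram matrices, $D_\alpha(\mathcal X)^2$ is the infimum of the $K$ for which the following problem is feasible:
$$
\begin{aligned}
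\text{find}\quad& M\succeq0,\quad \mu>0\\
\text{s.t.}\quad& M\bullet X_{ik}-M\bullet X_{ij}\ge\mu &&\forall (i,j,k)\in\mathcal T_\alpha,\\
& d(i,j)^2\le M\bullet X_{ij}\le K\,d(i,j)^2&&\forall i,j .
\end{aligned}
$$
These are the triplet and distortion constraints of *t*-BDML, with general distortion in place of the condition number. A budget depending only on $n$ always suffices.

**Proposition 1.** $D_\alpha(n)\le 2^{n-2}$ for every $\alpha\ge1$.

## 4 A Multi-Scale Embedding with Damped Amplitudes

We first construct unit vectors at each dyadic scale, and then choose their amplitudes.

### 4.1 Unit Vectors at One Scale

For $i\in\mathbb Z$, define the log-volume, its smoothing, and the local growth:
$$\ell_i(x)=\ln|B(x,2^i)|,\qquad V_i(x)=2^{-i}\!\int_{2^i}^{2^{i+1}}\!\ln|B(x,r)|\,dr,\qquad \rho_i(x)=\ell_{i+4}(x)-\ell_{i-2}(x).$$
Then $0\le\ell_i\le V_i\le\ell_{i+1}\le\ln n$. At scale $i$, put $\beta_x=V_{i+2}(x)-V_{i-1}(x)$ and define vectors indexed by $w\in\mathcal X$:
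$$\varphi_x(w)=\min\{1,(2-2^{-i}d(x,w))_+\},\qquad a_x(w)=\varphi_x(w)\,e^{-\beta_x(1-\varphi_x(w))},\qquad v_i(x)=\frac{a_x}{\|a_x\|}.\tag{1}$$
All entries are nonnegative, so $\|v_i(x)-v_i(y)\|^2\le2$.

**Lemma 1.** If $d(x,z)\ge2^{i+2}$, then $\langle v_i(x),v_i(z)\rangle=0$. If $d(x,y)\le\delta2^i$ with $\delta\le1/4$, and $\rho=\rho_i(x)$, then
$$\langle v_i(x),v_i(y)\rangle\ge\tfrac38e^{-3\delta\rho},\qquad \|v_i(x)-v_i(y)\|^2\le1000\,\delta^2(\rho+\rho^2).$$

### 4.2 Choosing the Amplitudes

Consider a triplet $(x,y,z)$. Scales well below $d(x,z)$ separate $z$ from $x$ completely, while $y$ may retain a small correlation with $x$. That correlation is the gain we must protect.

Larger scales can reverse the comparison, so we damp them where the volume grows. Damping makes the amplitudes at $x$ and $z$ unequal, and one extra coordinate per scale compensates for this. Algorithm 1 gives the construction. Its constants are not optimized.

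> **Algorithm 1: Damped Multi-Scale Embedding**
>
> 1. Set $p=2^{-19}\alpha$, $\ N=n^{1/p}$ and $A=2^{23}N^4$.
> 2. **For** each scale $i$ and each $x\in\mathcal X$:
> 3. $\qquad$ Compute $v_i(x)$ by (1).
> 4. $\qquad s_i(x)=2^i\exp\big(-(V_{i-3}(x)+V_{i+4}(x))/p\big)$.
> 5. $\qquad F_i(x)=s_i(x)\,\big(v_i(x),\sqrt{A-1}\big)$.
> 6. **Return** $f=\bigoplus_iF_i$.

Blocks with $2^{i-3}\ge\operatorname{diam}\mathcal X$ are constant and are discarded. Blocks with $2^{i+5}$ below the minimum distance are geometrically decreasing multiples of one map and can be merged. The computation is therefore finite.

**Lemma 2.** Suppose $p\ge1$, $t>0$ and $d(x,y)\le t$. Let $m$ be the integer with $\alpha t/8<2^m\le\alpha t/4$, and let $W=e^{-4\ell_{m-2}(x)/p}\in[N^{-4},1]$. Then

- (a) $\sum_i(s_i(x)-s_i(y))^2\le1000\,N^2t^2$;
- (b) $\sum_{i>m}s_i(x)^2\|v_i(x)-v_i(y)\|^2\le6000\,p^2t^2W$;
- (c) $s_j(x)^2\langle v_j(x),v_j(y)\rangle\ge3\cdot2^{-23}\alpha^2t^2W$ for $j=m-7$.

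The loss (b) and the gain (c) carry the same factor $W$. This is why step 4 reads the volume both below and above the current scale.

**Theorem 1.** There is an absolute constant $c_0>0$ such that, if $n\le\alpha^{c_0\alpha}$, Algorithm 1 returns an $\alpha$-Lipschitz map satisfying
$$\|f(x)-f(z)\|^2-\|f(x)-f(y)\|^2\ge c\,n^{-C/\alpha}\,d(x,z)^2\quad\text{whenever }d(x,z)\ge\alpha\,d(x,y).\tag{2}$$
In particular, $D_\alpha(n)\le C\alpha\,n^{C/\alpha}$.

*Remark.* For large $n$, the hypothesis holds once $\alpha\ge C\ln n/\ln\ln n$. Taking $\alpha=\ln n$ recovers Bourgain's bound. For any fixed $\varepsilon>0$, distortion $O((\log n)^{1+\varepsilon})$ suffices for margin $O_\varepsilon(\log n/\log\log n)$.

### 4.3 Smaller Margins

When $n$ is too large for Theorem 1, we split the range of distances into blocks, embed each block separately, and glue the results.

**Theorem 2.** For all $\alpha\ge1$,
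$$\ln D_\alpha(n)\le C\ln n+C\,\frac{n\ln^2n}{\alpha^{c\alpha}}.$$

## 5 Lower Bounds on the Distortion

The quantity $\alpha^{\Theta(\alpha)}$ in Theorems 1 and 2 is forced by the problem.

**Theorem 3.** There is a finite function $H$ on $[1,\infty)$, with $H(\alpha)=\alpha^{(2+o(1))\alpha}$ as $\alpha\to\infty$, such that for all $n$ and $\alpha$,
$$D_\alpha(n)\ge\tfrac12\exp\big(n/H(\alpha)\big).$$

Above the threshold, both factors in the bound of Theorem 1 are needed.

**Theorem 4.** For all $\alpha\ge1$, $\ D_\alpha(n)\ge c\,\min\{\alpha,\ln n\}\,n^{1/(16\alpha)}$.

*Remark.* We make three comments on these results.

First, the two sides locate the threshold by the same balance. A near pair keeps a correlation of $n^{-\Theta(1/\alpha)}$, while the local length scale can drift by a relative amount of about $1/\alpha$ across that pair. These are polynomially related when $\alpha\ln\alpha\asymp\ln n$.

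Second, the proof of Theorem 3 only uses triplets in which $y$ is a graph neighbor of $x$. The degree of the graph depends on $\alpha$ alone, as with target neighbors in [1, 4].

Third, the common anchor $x$ is essential to Theorem 1. If comparisons $d(z,w)>\alpha\,d(x,y)$ between arbitrary pairs must be kept, the worst-case distortion is at least $2^{\lfloor\sqrt n\rfloor}$ for all $1\le\alpha\le(\log_2n)/32$. We prove this after Theorem 4.

## 6 Mahalanobis versus General Metrics

The exponential cost also occurs for Euclidean data with labels.

**Theorem 5.** For every $\alpha\ge1$ there is $c_\alpha>0$ with the following property. For all large $n$ there are a Euclidean dataset of at most $n$ points with two classes, and a set $\mathcal T$ of triplets $(i,j,k)$ with labels $y_i=y_j\ne y_k$, such that:

- some metric within distortion $C\alpha$ of the Euclidean one satisfies every triplet of $\mathcal T$ with margin $\alpha$;
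- every map into a Hilbert space that satisfies $\mathcal T$ has distortion at least $e^{c_\alpha n}$.

In particular, every Mahalanobis matrix satisfying $\mathcal T$ has $\kappa(M)\ge e^{2c_\alpha n}$.

*Remark.* The bound covers all feature maps, so kernelizing *t*-BDML does not avoid it. The set $\mathcal T$ is a chosen family of target–impostor triplets. We do not claim that it is the full family generated by a $k$-nearest-neighbor rule.

## 7 Conclusions

Triplet constraints and low distortion become compatible at margin $\Theta(\log n/\log\log n)$. Below this threshold, a Hilbert metric may need distortion $\exp(n^{\Omega(1)})$ to keep comparisons that the input already satisfies. We have not determined the leading constant of the threshold, which Theorem 3 shows to be at least $1/2$ in natural logarithms. We also do not know whether the factor $\ln^2n$ in Theorem 2 can be removed.

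## 8 Appendix

### 8.1 Proofs in Section 3

**Proof of Proposition 1.** Call $t>0$ *closed* if the relation $d\le t$ is transitive. For $x\ne y$, let $u(x,y)$ be the least closed $t\ge d(x,y)$. Then $u$ is an ultrametric and a nondecreasing function of $d$.

We claim that $u\le2^{n-2}d$. Fix a minimum spanning tree. Let $j(t)$ and $S(t)$ be the number and total length of its edges of length at most $t$. Each component of the graph $\{d\le t\}$ has diameter at most $S(t)$, so $t$ is closed if $S(t)\le t$.

Start from $t_0=d(x,y)$, and set $t_{r+1}=S(t_r)$ as long as $S(t_r)>t_r$. This stops because $S$ takes finitely many values. We have $S(t_0)\le j(t_0)t_0$ and
$$S(t_{r+1})\le\big(1+j(t_{r+1})-j(t_r)\big)S(t_r).$$
By induction, $S(t_r)\le2^{j(t_r)-1}t_0\le2^{n-2}t_0$, which proves the claim.

Let $0=u_0<u_1<\cdots$ be the values of $u$. Then
$$u(x,y)^2=\sum_{r\ge1}(u_r^2-u_{r-1}^2)\,\mathbf 1[u(x,y)\ge u_r].$$
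Each indicator records separation by a partition, so it is a squared Euclidean distance. The first comes from a regular simplex on all of $\mathcal X$, so it remains Euclidean under small perturbations (compare [5, Lemma 3]). Hence $(u^2+\eta d^2)^{1/2}$ is Euclidean for small $\eta>0$. It is strictly increasing in $d$ and has distortion at most $2^{n-2}$. ∎

### 8.2 Proofs in Section 4

If $d(x,y)\le t\le2^{i-1}$, then
$$|V_i(x)-V_i(y)|\le2^{-i}t\,\big(\ell_{i+2}(x)-\ell_{i-1}(x)\big).\tag{3}$$
Indeed, $B(x,r-t)\subseteq B(y,r)\subseteq B(x,r+t)$. Shifting the interval of integration by $\pm t$ exchanges two intervals of length $t$ inside $[2^{i-1},2^{i+2}]$, which gives (3). Below, $\ell_i$, $\rho_i$ and $s_i$ without an argument are evaluated at $x$.

**Proof of Lemma 1.** The first claim holds because the supports are disjoint.

For the other two, (3) gives
$$|\beta_x-\beta_y|\le\tfrac\delta4(\ell_{i+4}-\ell_{i+1})+2\delta(\ell_{i+1}-\ell_{i-2})\le2\delta\rho .$$
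Also $0\le\beta_x\le\rho$ and $|\varphi_x-\varphi_y|\le\delta$. Put $b_x=e^{-\beta_x(1-\varphi_x)}$, so that $a_x=\varphi_xb_x$. Then, pointwise,
$$|\ln b_x-\ln b_y|\le\sigma:=3\delta\rho.\tag{4}$$
Since $\beta_x\ge\ell_{i+2}-\ell_i$, every point $x$ satisfies
$$\sum_{w\in B(x,2^{i+2}),\ \varphi_x(w)<1/2}b_x(w)^2\le e^{-\beta_x}|B(x,2^{i+2})|\le|B(x,2^i)|\le\|a_x\|^2.\tag{5}$$

By (5), the set $\{\varphi_x\ge1/2\}$ carries at least $3/4$ of $\|a_x\|^2$. On this set $\varphi_y\ge\varphi_x/2$, so $a_y\ge e^{-\sigma}a_x/2$. Thus $\langle a_x,a_y\rangle\ge\frac38e^{-\sigma}\|a_x\|^2$. As (4) is symmetric, the same holds with $\|a_y\|^2$ on the right. The geometric mean of the two inequalities is the correlation bound.

If $\sigma>1$, the distance bound follows from $2\le2\sigma^2$. If $\sigma\le1$, then $|a_x-a_y|\le(2\sigma+\delta)b_x$ pointwise. The difference is supported in the annulus $B(x,2^{i+2})\setminus B(x,2^{i-1})$. The sum of $b_x^2$ over this annulus is at most $5\|a_x\|^2$ by (5). It is also at most the number of points in the annulus, hence at most $(e^\rho-1)\|a_x\|^2$. Therefore
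$$\|v_i(x)-v_i(y)\|^2\le\frac{4\|a_x-a_y\|^2}{\|a_x\|^2}\le20\,\delta^2(6\rho+1)^2\min\{1,\rho\}\le1000\,\delta^2(\rho+\rho^2).\qquad∎$$

**Proof of Lemma 2.** We use
$$2^ie^{-(\ell_{i-2}+\ell_{i+5})/p}\le s_i\le2^ie^{-(\ell_{i-3}+\ell_{i+4})/p}\le2^i.\tag{6}$$

(a) The scales with $2^i<16t$ contribute at most $\sum4^i\le342t^2$. For the other scales, (3) gives
$$|s_i(x)-s_i(y)|\le\frac tp\Big(8(\ell_{i-1}-\ell_{i-4})+\tfrac1{16}(\ell_{i+6}-\ell_{i+3})\Big).$$
The right sides sum to at most $25t(\ln n)/p\le25tN$. Their squares therefore sum to at most $625t^2N^2$.

(b) For $i>m$, Lemma 1 applies with $\delta=2^{-i}t<4/\alpha$. Since $p\ge1$, we have $\rho+\rho^2\le p^2(e^{2\rho/p}-1)$. With (6) and $\ell_{i-3}\ge\ell_{m-2}$, the $i$-th term is at most
$$1000\,p^2t^2\,e^{-2\ell_{m-2}/p}\big(e^{-2\ell_{i-2}/p}-e^{-2\ell_{i+4}/p}\big).$$
The differences telescope over $i>m$ to at most $6e^{-2\ell_{m-2}/p}$.

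(c) Here $\delta=2^{-j}t<2^{10}/\alpha$, so $\delta\le1/4$ and $3\delta\le2/p$. By Lemma 1 and (6),
$$s_j^2\langle v_j(x),v_j(y)\rangle\ge\tfrac38\,4^j\,e^{-2(\ell_{j-2}+\ell_{j+5}+\rho_j)/p}=\tfrac38\,4^j\,e^{-2(\ell_{j+4}+\ell_{j+5})/p}\ge\tfrac38\,4^jW.$$
Finally, $2^j>2^{-10}\alpha t$. ∎

**Proof of Theorem 1.** Put $\gamma=2^{-23}$. Take $c_0$ so small that $2\le n\le\alpha^{c_0\alpha}$ forces both $N^{10}\le\alpha$ and $\alpha\ge2000/\gamma^2$. Then $p\ge1$. For every $W\ge N^{-4}$ we also have
$$\max\big\{\alpha^2/A,\ \ 2000AN^2,\ \ 9000p^2W\big\}\le\gamma\alpha^2W.\tag{7}$$

For any point $w$, write $\xi=s_i(w)-s_i$ and $q=\|v_i(x)-v_i(w)\|^2\le2$. Expanding the square gives
$$\|F_i(x)-F_i(w)\|^2=A\xi^2+s_i(s_i+\xi)\,q .$$
Minimizing over $\xi$, and separately using $s_i\xi q\le A\xi^2+s_i^2q^2/(4A)$, we obtain
$$\|F_i(x)-F_i(w)\|^2\ge\big(2-\tfrac1A\big)s_i^2\quad\text{if }q=2,\tag{8}$$
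$$\|F_i(x)-F_i(w)\|^2\le2A\xi^2+\big(1+\tfrac1{2A}\big)s_i^2\,q\quad\text{always.}\tag{9}$$

Let $d(x,y)\le t$, take $m$ and $W$ from Lemma 2, and put $S=\sum_{i\le m}s_i^2\le\alpha^2t^2/12$. Sum (9) over all scales with $w=y$. For $i\le m$, use
$$\big(1+\tfrac1{2A}\big)q\le2+\tfrac1A-2\langle v_i(x),v_i(y)\rangle,$$
and keep the nonnegative inner product only at $i=m-7$. Lemma 2 and (7) yield
$$
\begin{aligned}
\|f(x)-f(y)\|^2&\le\big(2+\tfrac1A\big)S-6\gamma\alpha^2t^2W+2000AN^2t^2+9000p^2t^2W\\
&\le\big(2+\tfrac1A\big)S-4\gamma\alpha^2t^2W.
\end{aligned}\tag{10}
$$
Taking $t=d(x,y)$ shows that $f$ is $\alpha$-Lipschitz.

Now let $z\ne x$ and $d(x,z)\ge\alpha\,d(x,y)$, and take $t=d(x,z)/\alpha$. Then $d(x,z)\ge2^{m+2}$, so (8) applies to $w=z$ at every scale $i\le m$. Hence $\|f(x)-f(z)\|^2\ge(2-1/A)S$. Subtract (10), and use $2S/A\le\gamma\alpha^2t^2W$ from (7):
$$\|f(x)-f(z)\|^2-\|f(x)-f(y)\|^2\ge3\gamma\alpha^2t^2W\ge3\gamma N^{-4}d(x,z)^2 .$$
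This is (2). The case $y=x$ bounds the contraction of $f$, and the distortion bound follows. ∎

**Proof of Theorem 2.** By Proposition 1, we may assume that $\alpha$ and $n$ exceed large absolute constants. By Theorem 1 and monotonicity, we may assume $\alpha\le\ln n$. Put $k=\lfloor(\alpha/2)^{c_0\alpha/2}\rfloor\ge\alpha^{c\alpha}$.

*Blocks.* Cover the range of nonzero distances by consecutive intervals $[2^{i+2},2^{i+3})$. Fix a minimum spanning tree. Give index $i$ a weight equal to the number of tree edges with length in $[2^{i+2}n^{-3},2^{i+3}n^3]$. The total weight is $O(n\ln n)$.

Greedily split the indices into consecutive blocks, each of which is a single index or has weight less than $k$. Any two adjacent blocks have total weight at least $k$, so there are $R=O(1+n\ln n/k)$ blocks. Number them in increasing order.

For a block covering the distances $[a,b)$, we construct an $n^2$-Lipschitz map $g$ with the following property. Whenever $L=d(x,z)\ge\alpha\,d(x,y)$, the gain $\Gamma=\|g(x)-g(z)\|^2-\|g(x)-g(y)\|^2$ satisfies
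$$\Gamma\ge n^{-2}L^2\ \text{ if }a\le L<b,\qquad\quad\Gamma\ge-e^{-n^2}L^2\ \text{ if }L\ge b.\tag{11}$$

*A single index $i$.* Take $g=2^iv_i$. It is $C\ln n$-Lipschitz, by Lemma 1 for distances up to $2^{i-2}$ and by boundedness beyond. For $L\ge a$ we have $\Gamma=2\cdot4^i\langle v_i(x),v_i(y)\rangle\ge0$. If also $L<b$, then $d(x,y)\le2^{i-2}$, so the inner product is at least $\frac38n^{-3/4}$. This gives (11).

*A block of weight less than $k$.* Call the components of the tree edges shorter than $an^{-3}$ *clusters*, and the components of the tree edges of length at most $bn^3$ *islands*. Clusters have diameter at most $an^{-2}$ and are at least $an^{-3}$ apart. Islands are more than $bn^3$ apart, and each contains at most $k$ clusters.

Let $\bar x$ be a fixed representative of the cluster of $x$. On the representatives of each island, apply Theorem 1 with margin $\alpha/2$ and divide the map by $\alpha$. The resulting map $F$ is $\frac12$-Lipschitz. It satisfies (2) at margin $\alpha/2$ with coefficient $\alpha^{-C}\ge1/n$.

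Let $\Phi$ be a Gaussian feature map, with $\langle\Phi(u),\Phi(u')\rangle=e^{-\|u-u'\|^2/b^2}$. Put $g(x)=b\,\Phi(F(\bar x))$, using orthogonal spaces for different islands. Squared distances under $g$ equal $2b^2$ across islands. Within an island they equal $\psi(\|F(\bar x)-F(\bar y)\|^2)$, where $\psi(s)=2b^2(1-e^{-s/b^2})$. Since $\psi(s)\le2s$ and $d(\bar x,\bar y)\le(1+2n)d(x,y)$, the map $g$ is $n^2$-Lipschitz.

If $L\ge a$, then $|d(\bar x,\bar z)-L|\le2Ln^{-2}$ and $d(\bar x,\bar z)\ge\frac\alpha2d(\bar x,\bar y)$. There are three cases.

- If $L<b$, the three points share an island and $\|F(\bar x)-F(\bar z)\|\le b$. Since $\psi'\ge2/e$ on $[0,b^2]$, the first part of (11) holds.
- If $L\ge b$ and either the three points share an island or $z$ lies outside the island of $x$, then $\Gamma\ge0$.
- Otherwise $z$ lies in the island of $x$ and $y$ does not. Then $L>bn^3$, so $\|F(\bar x)-F(\bar z)\|^2\ge n^4b^2$ and $\Gamma\ge-2b^2e^{-n^4}$.

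This proves (11).

*Gluing.* Let $g_r$ be the map of block $r$, and let $f=\bigoplus_{r=1}^Rn^{-4r}g_r$. This map is $1$-Lipschitz. Suppose $L$ lies in block $r$. Use (11) for the blocks up to $r$ and the Lipschitz bound for the later ones. The total gain is at least
$$\big(n^{-8r-2}-2n^{-8r-4}-Re^{-n^2}\big)L^2\ge\tfrac12n^{-8r-2}L^2,$$
because $R\ln n=o(n^2)$. Thus $f$ is $\alpha$-faithful. Taking $y=x$ shows that its distortion is at most $2n^{4R+1}$. ∎

### 8.3 Proofs in Section 5

In both proofs, $f$ is $\alpha$-faithful with distortion $D$ and is scaled as in Definition 1.

**Proof of Theorem 3.** For $0<\varepsilon\le1/4$, set
$$h=\lceil(1+2\varepsilon)\alpha\rceil,\qquad g=\varepsilon/h,\qquad\lambda=g/12,\qquad\Delta=\lceil4/\lambda^2\rceil,\qquad m=\lceil(2\Delta)^h/\lambda\rceil .$$
We construct a space with at most $n$ points on which
$$D\ge\tfrac12\exp\big(gn/(3m)\big).\tag{12}$$
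This is trivial if $n<2m$, so let $J=\lfloor n/m\rfloor\ge2$.

Take levels $0,\dots,J-1$, each with $m$ vertices. Join levels $j$ and $j+1$ by the $\Delta$-regular graph of Lemma 3, with edges of length $t_j=(1+g)^j$. Its normalized biadjacency matrix $P$ has norm at most $\lambda$ on mean-zero vectors. Let $d$ be the shortest-path metric.

Fix $x$ in level $j$. Each of the first $h$ edges of a path from $x$ has length at least $(1+g)^{-h}t_j\ge(1-\varepsilon)t_j$. So a path with $h$ or more edges has length at least $h(1-\varepsilon)t_j>\alpha t_j$. At most $(2\Delta)^h\le\lambda m$ vertices can be reached with fewer edges. Hence at least a $1-\lambda$ fraction of the points $z$ in level $j$ have $d(x,z)>\alpha t_j$. For these $z$, and every neighbor $y$ of $x$ in level $j+1$, we have $(x,y,z)\in\mathcal T_\alpha$.

Let $\sigma_j^2$ be the variance of $f$ on level $j$. Two independent uniform points of that level have mean squared image distance $2\sigma_j^2$. Let $E_j$ be the mean squared image length of the edges between levels $j$ and $j+1$. Averaging the triplet inequalities gives
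$$2\sigma_j^2\ge(1-\lambda)E_j .$$
Centering $f$ on each level and applying the spectral bound gives
$$E_j\ge\sigma_j^2+\sigma_{j+1}^2-2\lambda\sigma_j\sigma_{j+1}\ge(1-\lambda)(\sigma_j^2+\sigma_{j+1}^2).$$
Since $\lambda\le1/48$, the two inequalities imply
$$\sigma_{j+1}^2\le\big(2(1-\lambda)^{-2}-1\big)\sigma_j^2\le(1+3\lambda)^2\sigma_j^2=(1+g/4)^2\sigma_j^2 .$$

At the bottom level, $\sigma_0^2\le E_0/(1-\lambda)\le1/(1-\lambda)$. At the top level, $2\sigma_{J-1}^2\ge(1-\lambda)t_{J-1}^2/D^2$. Therefore
$$D\ge\frac{1-\lambda}{\sqrt2}\Big(\frac{1+g}{1+g/4}\Big)^{J-1}\ge\tfrac23\,e^{g(J-1)/3}.$$
Since $J-1\ge n/m-2$ and $g\le1/4$, this gives (12).

Finally, take $\varepsilon=1/(4+\ln\alpha)$ and $H(\alpha)=3m/g$. Then
$$\ln H(\alpha)=(2h+2)\big(\ln(h/\varepsilon)+O(1)\big)=(2+o(1))\,\alpha\ln\alpha .\qquad∎$$

**Proof of Theorem 4.** For an integer $h\ge1$, let $G$ be the cubic graph of Lemma 3 on $2^{h+3}$ vertices. A ball of radius $h$ has fewer than $3\cdot2^h$ vertices. So at least half of $G$ is at distance greater than $h$ from any given vertex. Equip $G^J$ with
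$$d(x,y)=\sum_{j=0}^{J-1}12^j\,d_G(x_j,y_j).$$

For uniform $x$, let $a_j$ be the mean squared change of $f$ when $x_j$ moves along a random edge. Let $b_j$ be the mean squared change when $x_j$ is resampled uniformly. By (13) below, $b_j\le18a_j$.

If $h\ge12\alpha$, at least half of the resamplings of coordinate $j$ move $x$ by more than $\alpha12^{j+1}$. Faithfulness then gives $b_j\ge a_{j+1}/2$, so $a_{j+1}\le36a_j$. Also $a_0\le1$. Thus, if $h\ge12\alpha$ or $J=1$,
$$\tfrac12\big(12^{J-1}h/D\big)^2\le b_{J-1}\le18\cdot36^{J-1},\qquad\text{so}\qquad D\ge2^Jh/12 .$$

Take $h=\lceil12\alpha\rceil$, so that $h+3\le16\alpha$, and take $J=\lfloor\log_2n/(h+3)\rfloor$. If $J\ge1$, we obtain $D\ge\frac\alpha2n^{1/(16\alpha)}$. Otherwise $n^{1/(16\alpha)}<2$, and we use $J=1$ and $h=\lfloor\log_2n\rfloor-3$ instead, obtaining $D\ge c\ln n$. The case $n<16$ is absorbed in $c$. ∎

For the third comment in Section 5, replace the product by a disjoint union of the scaled copies $12^jG$, placed at a large common distance. Take $h=\lceil12\alpha\rceil$ and $J=\lfloor n/2^{h+3}\rfloor\ge\lfloor\sqrt n\rfloor$, and define $a_j,b_j$ within copy $j$. Comparisons between arbitrary pairs again give $b_j\ge a_{j+1}/2$, so $D\ge2^J$.

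### 8.4 Proofs in Section 6

**Proof of Theorem 5.** Let $\mathcal X$ be the layered space from the proof of Theorem 3, with $\varepsilon=1/4$ and $J=\lfloor n/(2m)\rfloor$. That proof uses only the non-strict triplet inequalities. So every map satisfying them has distortion at least $D_0=\frac12\exp(gn/(6m))$.

For $x\ne y$, put $u(x,y)=t_j$, where $j$ is the higher of their two levels. This is an ultrametric, and $d\ge u/2$.

Conversely, each of the two points is within $t_j/g$ of level $0$. The entries of $(PP^\top)^r$ are at least $1/m-\lambda^{2r}$, and $m\le\lambda^{-(3h+2)}$. They are thus positive for $r=2h+2$, so level $0$ has diameter $O(h)$. Hence $d\le C\alpha u$. By the decomposition in the proof of Proposition 1, $(\mathcal X,u)$ has an isometric Euclidean embedding $\iota$.

On $\mathcal X\times\{0,1\}$, use the second coordinate as the label. For $\eta>0$, take the data points $(\iota(x),\eta a)$, the metric
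$$d'((x,a),(y,b))=d(x,y)+\eta|a-b|,$$
and the triplets
$$\mathcal T=\big\{((x,0),(y,0),(z,1)):(x,y,z)\in\mathcal T_\alpha\big\}.$$
Then $d'$ is within distortion $C\alpha$ of the data and satisfies $\mathcal T$ with margin $\alpha$.

Suppose that for arbitrarily small $\eta$ some Hilbert map satisfied $\mathcal T$ with distortion at most $D_0/2$ relative to $d'$. Scale these maps as in Definition 1, place them in $\mathbb R^n$, and send a fixed point to the origin. Along a subsequence they converge, and the two copies of each point merge. The limit has distortion at most $D_0/2$ on $\mathcal X$ and satisfies the non-strict inequalities, a contradiction.

So for small $\eta$, every Hilbert map satisfying $\mathcal T$ has distortion at least $D_0/(C\alpha)\ge e^{c_\alpha n}$ relative to the data, once $n$ is large. The last claim follows because $x\mapsto M^{1/2}x$ has distortion at most $\sqrt{\kappa(M)}$. ∎

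## 9 A Useful Fact on Expanders

**Lemma 3** (Marcus, Spielman and Srivastava [16])**.** For all integers $\Delta\ge3$ and $m\ge2$, there is a $\Delta$-regular bipartite multigraph with $m$ vertices on each side whose biadjacency matrix, divided by $\Delta$, has operator norm at most $2\sqrt{\Delta-1}/\Delta$ on mean-zero vectors.

For $\Delta=3$, the second largest eigenvalue of the random walk is at most $2\sqrt2/3<17/18$. Hence every Hilbert-valued $f$ on this graph satisfies
$$\mathbb E_{u,u'\text{ independent}}\|f(u)-f(u')\|^2\le18\;\mathbb E_{uv\text{ an edge}}\|f(u)-f(v)\|^2.\tag{13}$$

## References

[1] R. Liao, J. Shi, Z. Ma, J. Zhu, J. Jia. Bounded-distortion metric learning. arXiv:1505.02377, 2015.

[2] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.* 52, 1985.

[3] N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica* 15, 1995.

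[4] K. Weinberger, L. Saul. Distance metric learning for large margin nearest neighbor classification. *JMLR* 10, 2009.

[5] Y. Bilu, N. Linial. Monotone maps, sphericity and bounded second eigenvalue. *J. Combin. Theory Ser. B* 95, 2005. Numbering as in arXiv:math/0401293.

[6] N. Alon, M. Bădoiu, E. Demaine, M. Farach-Colton, M. Hajiaghayi, A. Sidiropoulos. Ordinal embeddings of minimum relaxation: general properties, trees, and ultrametrics. *ACM Trans. Algorithms* 4(4), 2008.

[7] V. Chatziafratis, P. Indyk. Dimension-accuracy tradeoffs in contrastive embeddings for triplets, terminals & top-k nearest neighbors. arXiv:2312.13490, 2023.

[8] T. Schibler, S. Suri, J. Xue. Embedding graphs as Euclidean kNN-graphs. arXiv:2504.06503, 2025.

[9] P. Tukia, J. Väisälä. Quasisymmetric embeddings of metric spaces. *Ann. Acad. Sci. Fenn. Ser. A I Math.* 5, 1980.

[10] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.

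[11] J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.* 69, 2004.

[12] R. Krauthgamer, J. R. Lee, M. Mendel, A. Naor. Measured descent: a new embedding method for finite metrics. *Geom. Funct. Anal.* 15, 2005.

[13] G. Yu. The coarse Baum–Connes conjecture for spaces which admit a uniform embedding into Hilbert space. *Invent. Math.* 139, 2000.

[14] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44, 1938.

[15] M. Mendel, A. Naor. Euclidean quotients of finite metric spaces. *Adv. Math.* 189, 2004.

[16] A. Marcus, D. Spielman, N. Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. *SIAM J. Comput.* 47, 2018.
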